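# Searching AND/OR Trees for the M Best Solutions in Polynomial Space with Polynomial Overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

Best-first search for the $m$ best solutions of a graphical model needs exponential memory, while depth-first branch and bound may expand exponentially more nodes than necessary. We show that on AND/OR search trees both drawbacks can be avoided at once. Let OPT be the fewest node expansions with which any exact algorithm, using the same heuristic and unlimited memory, can solve a given instance with $n$ variables. We present a deterministic algorithm that makes at most $n^{O(1)}\cdot\mathrm{OPT}$ expansions on every instance, using memory polynomial in $n$ and linear in $m$. The overhead is independent of $m$, the domain sizes and the costs.

For a pseudo tree with $\ell$ leaves and Strahler number $\sigma\le 1+\log_2\ell$, the overhead is $2^{O(\sigma)}\ell$. We prove that an overhead of $\Omega(\ell)$ is unavoidable, even with randomization and unlimited memory. A variant of the algorithm runs in time $\mathrm{OPT}+m$, up to polynomial factors. The polynomial bounds also hold under dynamic variable orderings and dynamic decomposition.

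## 1. Introduction

An exact search algorithm for graphical models should ideally have three properties. It should solve independent subproblems separately, expand few nodes beyond those its heuristic forces it to expand, and fit in memory.

Flerova, Marinescu, and Dechter (2016) studied these properties for the task of finding the $m$ best solutions. Their algorithm m-A\* is optimally efficient, but it ignores decomposition and needs exponential space. Their depth-first algorithm m-AOBB uses decomposition and little space, but it has no efficiency guarantee and pays for merging lists of $m$ solutions at every node. Their best-first AND/OR algorithm m-AOBF frequently exhausted its memory in their experiments. We ask whether this trade-off is inherent.

Two lines of earlier work come closest to an answer.

- On OR trees, the linear-space algorithm IBEX makes $O(N\log C^*)$ expansions, where $C^*$ is the optimal integer cost and $N$ counts the nodes evaluated at $C^*$ or less (Helmert, Lattimore, Lelis, Orseau, & Sturtevant, 2019). It searches for one global cost threshold. In an AND/OR tree the threshold must be divided among independent subproblems, and the right division can differ at each of exponentially many nodes.
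- On AND/OR spaces, recursive best-first search imitates best-first search in limited memory (Kishimoto & Marinescu, 2014). We know of no polynomial bound on the overhead of this or any other polynomial-space AND/OR algorithm, even for $m=1$.

Our main result, Theorem 2, is that the three properties are compatible up to a polynomial factor. On AND/OR trees, exponential memory and perfect foresight in choosing nodes together save only a factor $n^{O(1)}$.

The algorithm rests on two ideas. First, it searches along one subproblem of each decomposition, and gives the other subproblems budgets proportional to the work that their bounds might save. Second, it finds its cost thresholds with only constant overhead. This matters because the recursion can be $\log n$ levels deep, so a binary search at every level would give a superpolynomial bound.

Section 2 gives the background. Section 3 characterizes OPT and determines what unlimited memory can achieve. Section 4 develops the method for finding thresholds, and Section 5 presents and analyzes the search algorithm. Section 6 discusses related work and Section 7 concludes.

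## 2. Background

We consider min-sum problems over variables $X_1,\dots,X_n$ with non-negative integer costs. Each domain is a non-empty initial segment of $\{0,\dots,k-1\}$, where $k\ge2$. We assume that there are at least $m$ assignments.

### 2.1 AND/OR Search Trees

We use the search trees of Dechter and Mateescu (2007), treating an OR node and its AND children as one node.

**DEFINITION 1 (AND/OR search tree).** *Every node $v$ has a non-empty set of variables, its* scope, *and a branching variable in that scope. The root $r$ has all variables in its scope. Each value $x$ of the branching variable has an integer weight $w(v,x)\ge0$ and a set of successor nodes $\mathrm{succ}(v,x)$, whose scopes partition the remaining variables of $v$.*

By induction on the scope, the tree has fewer than $k^n$ nodes.

A *partial solution tree* $P$ at $v$ is built from the single *tip* $v$ by repeatedly choosing a value at a tip. That tip becomes an *inner node*, and its successors under the chosen value become tips. We write $g(P)$ for the sum of the chosen weights. If $P$ has a tip, it is *incomplete*. Otherwise it is a *solution* of $v$, with cost $g(P)$. The least cost of a solution of $v$ is $V(v)$.

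**DEFINITION 2 (breadth and rank).** *Every node $v$ carries two known positive integers, its* breadth *$\ell(v)$ and its* rank *$\sigma(v)$, such that for each value $x$:*

1. *the breadths of the nodes in $\mathrm{succ}(v,x)$ sum to at most $\ell(v)$;*
2. *their ranks are at most $\sigma(v)$, and at most one of them equals $\sigma(v)$.*

*We write $\ell=\ell(r)$ and $\sigma=\sigma(r)$.*

When the search follows a fixed pseudo tree, we take $\ell(v)$ to be the number of leaves in the subtree of its variable, and $\sigma(v)$ to be the Strahler number of that subtree. The Strahler number of a leaf is 1. Elsewhere it is the maximum over the children, plus one if that maximum is attained more than once. An OR tree has $\ell=\sigma=1$.

For any other tree, such as one produced by dynamic ordering and decomposition, we take $\ell(v)$ to be the size of the scope and $\sigma(v)=1+\lfloor\log_2\ell(v)\rfloor$. In both cases $\ell\le n$ and $\sigma\le1+\log_2\ell$.

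### 2.2 Heuristic Search

A heuristic assigns an integer $h(v)\ge0$ to each node. We assume that it is *consistent*:
$$h(v)\le w(v,x)+\sum_{y\in \mathrm{succ}(v,x)}h(y)\qquad\text{for all }v,x.$$
The evaluation of a partial solution tree is $f(P)=g(P)+\sum_{y\text{ tip of }P}h(y)$. By consistency, extending $P$ never decreases $f(P)$.

An algorithm starts with the root. *Expanding* a node that it holds in memory reveals the node's weights, its successors and their heuristic values. Repeated expansions are all counted. In time and space bounds, we assume that a node has polynomial size and an expansion takes polynomial time. We do not count the storage of the heuristic itself.

Ties between solutions are broken lexicographically. To build this into the costs, we multiply all weights and heuristic values by $k^n$ and add $xk^{n-i}$ to the weight of each choice $X_i=x$. Consistency is preserved, and distinct solutions of a node now have distinct costs. We use these *tagged* costs unless stated otherwise.

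Let $C^*_m$ be the cost of the $m$-th best solution of $r$. Let $b\ge1$ be a known integer such that every solution costs less than $\Lambda=2^b-1$. Throughout, "poly" denotes a fixed polynomial in $n$, $k$ and $b$.

An algorithm is *exact* if, on every instance and for every outcome of its random choices, it returns the $m$ best solutions after having expanded their nodes.

## 3. Optimal Efficiency in AND/OR Trees

In an OR tree, one fixed set of nodes must be expanded by every exact algorithm and also suffices. In an AND/OR tree there can be many ways to prove optimality, since a branch may be refuted through any combination of its subproblems.

### 3.1 Certificates

Let $S$ be a set of nodes. An *$S$-tree* is a partial solution tree whose inner nodes are in $S$ and whose tips are not. Let $I_S(v)$ be the least evaluation of an incomplete $S$-tree at $v$, or $\Lambda$ if there is none. It depends only on $S_v$, the part of $S$ in the subtree rooted at $v$. If $v\notin S$, then $I_S(v)=h(v)$.

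**DEFINITION 3 (certificate).** *A set $S$ is a* certificate *if $I_S(r)>C_m^*$. The least size of a certificate is* OPT.

**LEMMA 1.** *Let $P$ be a partial solution tree at $v$.*

1. *If no tip of $P$ is in $S$, and some node of $P$ is outside $S$, then $I_S(v)\le f(P)$.*
2. *For every tip $y_0$ of $P$, with the sum taken over the other tips,*
$$I_S(v)\le g(P)+I_S(y_0)+\sum_{y\ne y_0}\min\{I_S(y),V(y)\}.$$

*Proof.* 1. Turn the topmost nodes of $P$ that lie outside $S$ into tips. The result is an incomplete $S$-tree, and $P$ extends it.

2. The claim is trivial if $I_S(y_0)=\Lambda$. Otherwise attach a cheapest incomplete $S$-tree at $y_0$. At each other tip, attach a cheapest incomplete $S$-tree or an optimal solution, whichever has the smaller evaluation. Apply part 1. □

Part 1 has two further consequences. The value $I_S(v)$ is non-decreasing in $S$, and a solution of $v$ that costs less than $I_S(v)$ has all its nodes in $S$. Expanding a certificate therefore reveals the $m$ best solutions and proves that they are the best. The converse follows by the adversary argument of Dechter and Pearl (1985).

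**PROPOSITION 1.** *The set of nodes expanded by an exact algorithm is a certificate.*

*Proof.* Suppose that this set $S$ admits an incomplete $S$-tree $P$ at $r$ with $f(P)\le C_m^*$. Change the untagged instance at each tip $y$ of $P$: give every value at $y$ the weight $h(y)$, and set all deeper weights and heuristic values to zero.

The heuristic remains consistent. The algorithm sees no difference and returns the same solutions, whose costs are unchanged. However, completing $P$ with zeros gives another solution, of tagged cost $f(P)$. Since costs are distinct, it is cheaper than the last solution returned. This contradicts exactness. □

Thus OPT is a lower bound for all exact algorithms. It is attained by an algorithm tailored to the instance, which tries a smallest certificate first.

### 3.2 Search with Unlimited Memory

Our procedures return their findings in the following form.

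**DEFINITION 4 (report).** *A* report *for $v$ is a pair $(\lambda,\mathcal L)$, where $\mathcal L$ is a list of at most $m$ solutions of $v$. The list must contain each of the $m$ best solutions of $v$ that costs less than $\lambda$. The report has* strength *$B$ if $\lambda\ge I_S(v)$ for every $S$ with $|S|\le B$.*

The *trivial report* $(h(v),\emptyset)$ has strength 0. Every report gives the lower bound
$$\mathrm{low}(v)=\min\{\lambda,V(v)\},$$
which can be computed as the minimum of $\lambda$ and the costs in $\mathcal L$.

**PROPOSITION 2.** *A report of strength $B\ge1$ for $v$ can be computed with at most $\ell(v)B$ expansions, in time and space $mB\cdot\mathrm{poly}$ when $B\le\mathrm{poly}$.*

*Proof.* Start with $E=\emptyset$. Repeat $B$ times: take a cheapest incomplete $E$-tree at $v$, if there is one, expand all its tips and add them to $E$. There are at most $\ell(v)$ tips. Return $I_E(v)$ and the $m$ best solutions inside $E$. The required trees and lists are found by dynamic programming over $E$. By Lemma 1, the result is a report.

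Let $|S|\le B$. As long as $I_E(v)<I_S(v)$, the chosen tree has a tip in $S$, again by Lemma 1. After $B$ steps, therefore, either $I_E(v)\ge I_S(v)$ or $S\subseteq E$. The second alternative implies the first. □

Running this process at the root until $E$ is a certificate takes at most $\ell\cdot\mathrm{OPT}$ expansions, all of which must be stored. The factor $\ell$ is of the right order.

**THEOREM 1 (lower bound).** *For every $\ell\ge2$ and every exact algorithm, possibly randomized, there is an instance on which its expected number of expansions is at least $\ell\cdot\mathrm{OPT}/48$. The instance has binary variables and a pseudo tree with $\ell$ leaves and Strahler number 2.*

The proof is in Appendix A. Flerova et al. (2016, Section 5.1) state that the optimality of m-A\* carries over to m-AOBF. Theorem 1 shows that no AND/OR algorithm is optimal in the sense of expanding the fewest nodes on every instance. The appendix also shows that finishing one subproblem before starting the next, as m-AOBB does, can cost an exponential factor.

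## 4. Finding Thresholds with Constant Overhead

We will number the vertices of a search tree in depth-first order by *addresses* in $[0,2^a)$. The method of this section divides the addresses into polynomially many intervals and keeps a separate cost threshold for each.

It accesses the tree only through a *probe*. A probe takes an interval $J=[s,e)$ and an integer threshold $1\le\tau\le\Lambda$. It either *passes*, or it *fails* and returns an integer *cut* $c$ with $s<c<e$. In particular, it always passes if $J$ has fewer than two addresses.

Informally, passing means that a depth-first search of $J$ below $\tau$ finished within a work limit. The results of this section make no such assumption. The answers need not be monotone in $\tau$, and they may depend on earlier probes.

### 4.1 Selection by Threshold Questions

**LEMMA 2.** *Suppose that each of $25b$ items $J$ has a hidden integer $\kappa(J)\in[0,2^b)$. With at most $500b$ questions of the form "is $\kappa(J)\ge\tau$?", one can find an integer $\nu\in[0,2^b)$ and a set $Z$ of items such that $b<|Z|\le5b$, $\kappa\le\nu$ on $Z$, and $\kappa\ge\nu$ outside $Z$.*

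*Proof.* We first show how to divide a set $A$ with $|A|>b$, using at most $4|A|$ questions. The result is a value $\nu$ and a partition into $A^-$, where $\kappa\le\nu$, and $A^+$, where $\kappa\ge\nu$. Each part has at least $(|A|-b)/4$ items.

Keep a stack of items $J_1,\dots,J_t$ and intervals $D_0=[0,2^b)\supset D_1\supset\dots\supset D_t$. Each $D_i$ with $i\ge1$ is a half of $D_{i-1}$ and contains $\kappa(J_i)$. For each new item $J$, use two questions to compare $\kappa(J)$ with $D_t=[\alpha,\beta)$.

- If $\kappa(J)\in D_t$ and $t<b$, ask which half contains it, and push $J$ with that half.
- Otherwise pop $J_t$ and pair it with $J$. Give the pair the *separator* $\beta$ if $\kappa(J)\ge\beta$, and $\alpha$ otherwise.

In each pair, one known item is at most the separator and the other is at least the separator. This includes the case $t=b$ with $\kappa(J)\in D_t$, where both equal $\alpha$. At most $b$ items remain on the stack, so there are $j\ge(|A|-b)/2$ pairs.

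Sort the pairs by separator, and let $\nu$ be the separator of pair $\lceil j/2\rceil$. Put in $A^-$ the lower items of this pair and all earlier pairs. Put in $A^+$ the upper items of this pair and all later pairs. Each part receives at least $j/2$ items. Place every remaining item with one question at $\nu$.

Now start with all $25b$ items, and replace $A$ by $A^-$ while $|A|>5b$. Each step removes more than a fifth of $A$, so at most $4\cdot25b\cdot5=500b$ questions are asked. The final set $Z$ has more than $b$ items. The successive values of $\nu$ do not increase, since each $A^+$ is a non-empty subset of the previous $A^-$. Hence the last value has the required properties. □

### 4.2 The Scheduling Algorithm

Algorithm 1 maintains a partition of the addresses into intervals called *regions*. Each region has a *bound*.

> **Algorithm 1:** Schedule
>
> **Input:** integers $a,b\ge1$ and a probe
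> **Output:** a threshold $\lambda$
>
> 1. Start with the region $[0,2^a)$ and $25b-1$ empty regions, all with bound 0.
> 2. Repeat steps 3–6 for $4a+5$ rounds.
> 3. Select $25b$ regions with the smallest bounds. For each, set $\mathrm{lo}(J)=0$ and $\mathrm{hi}(J)=2^b$.
> 4. Apply Lemma 2 to them to obtain $\nu$ and $Z$. Then ask about each of them at $\nu$ and at $\nu+1$.
> 5. Raise the bound of each selected $J$ to $\mathrm{lo}(J)$, if this is larger.
> 6. *Split* each $J\in Z$ with $\mathrm{hi}(J)<2^b$ at two points: its midpoint, and the cut returned by its probe at $\mathrm{hi}(J)$. The three pieces, one possibly empty, inherit its bound.
> 7. Return the smallest bound.

A question "is $\kappa(J)\ge\tau$?" is answered yes if $\tau\le\mathrm{lo}(J)$ and no if $\tau\ge\mathrm{hi}(J)$. Otherwise we probe $J$ at $\tau$. A pass sets $\mathrm{lo}(J)=\tau$ and answers yes. A failure sets $\mathrm{hi}(J)=\tau$ and answers no.

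All answers in a round agree with taking $\kappa(J)$ to be the final value of $\mathrm{lo}(J)$, so Lemma 2 applies. The algorithm stores $O(ab)$ regions, and its number of probes is at most
$$550b(4a+5)\le Q:=5000ab.$$
A region with a positive bound $\tau$ is contained in an interval that passed a probe at $\tau$.

Given a target $\tau^*\le\Lambda$, call a split *low* if the probe that supplied its cut had a threshold of at most $\tau^*$.

**LEMMA 3 (progress).** *If there are at most $ab$ low splits, then Schedule returns $\lambda\ge\tau^*$.*

*Proof.* Call a region *live* if its bound is below $\tau^*$. Suppose that a live region remains at the end. Bounds never decrease, so every round begins with a live region. We distinguish three kinds of rounds.

*(i) $\nu<\tau^*$.* Every $J\in Z$ has $\mathrm{hi}(J)\le\nu+1\le\tau^*$, so the round makes more than $b$ low splits. There are $R_1\le a$ such rounds.

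In every other round $\nu\ge\tau^*$. A selected region that is still live after step 5 then has $\mathrm{lo}(J)<\nu$. It therefore belongs to $Z$, has $\mathrm{hi}(J)\le\nu$, and is split.

*(ii) $\nu\ge\tau^*$, with fewer than $25b$ live regions.* All live regions are selected, and each either ceases to be live or is split. After $j\le a$ such rounds, every live region has length at most $2^{a-j}$. Regions of length at most one cannot be split, so there are $R_2\le a+1$ such rounds.

*(iii) $\nu\ge\tau^*$, with at least $25b$ live regions.* All $25b$ selected regions are live, and they leave at most $3|Z|\le15b$ live regions. The number of live regions falls by at least $10b$.

That number starts at no more than $25b$ and grows by at most $2|Z|\le10b$ in any round. Hence there are at most $R_1+R_2+2$ rounds of the third kind. The total is at most $4a+4$ rounds, a contradiction. □

The next lemma will help to count low splits. Assign non-negative masses to the addresses. A split of $[s,e)$ with cut $c$ is *$\theta$-balanced* if both $[s,c)$ and $[c,e)$ have mass at least $\theta>0$.

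**LEMMA 4.** *If the total mass is at most $B$, then at most $B/\theta$ splits are $\theta$-balanced.*

*Proof.* A cut is interior to its region and becomes a boundary, so the cuts of these splits are distinct. Sort them. The mass before the first is at least $\theta$. Of two consecutive cuts, consider the one made later. Its region did not have the other cut in its interior, so one side of that region lies between the two. Hence the mass between them is also at least $\theta$. □

## 5. Budgeted AND/OR Search for the M Best Solutions

We now construct a procedure $\mathrm{Bound}(v,B)$ that returns a report of strength $B$ in polynomial space. The search algorithm, m-AOBS, calls it with doubling budgets.

### 5.1 m-AOBS: Definition

Fix a node $v$ and a budget $B\ge1$, and set
$$K=10^5B,\qquad a=\lceil\log_2((K+1)k^n)\rceil,\qquad U=\lceil4B/(ab)\rceil .$$

**The spine tree.** We define an ordinary tree whose root is the *spine node* $v$. A spine node $u$ has one child for each value $x$.

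- If $\mathrm{succ}(u,x)$ is non-empty, the child is its first node of largest rank. This child is a spine node, and the other successors are the child's *side nodes*.
- If $\mathrm{succ}(u,x)$ is empty, the child is the first vertex of a path of $K$ artificial vertices called *slots*.

Slots allow the search to keep working on side nodes after the spine is fully assigned.

For a vertex $u$, let $g(u)$ be the weight of the path from $v$ to $u$. Let $Y(u)$ consist of the side nodes of $u$ and of its ancestors. The choices on this path form a partial solution tree at $v$. Its tips are the nodes of $Y(u)$, together with $u$ if $u$ is a spine node. By Definition 2,
$$\sum_{y\in Y(u)}\ell(y)\le\ell(v),\qquad \sigma(y)<\sigma(v)\ \text{ for all }y\in Y(u).\tag{1}$$

**Addresses.** Let $W_n=K$ and $W_j=1+kW_{j+1}$, so that $W_0\le2^a$. A spine node at depth $j$ owns a *block* of $W_j$ consecutive addresses, and $v$ owns $[0,W_0)$. The node takes the first address of its block, and the rest is divided into $k$ blocks for its values. A path of slots takes the first $K$ addresses of its block. Some addresses remain unused.

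**Evaluation.** For each side node $y$, we use the report with the largest $\lambda(y)$ among those currently stored and the trivial one. For a spine node $u$, define
$$F(u)=g(u)+h(u)+\sum_{y\in Y(u)}\mathrm{low}(y).\tag{2}$$
For a slot $u$, define
$$F(u)=g(u)+\min_{y_0\in Y(u)}\Big(\lambda(y_0)+\sum_{y\in Y(u)\setminus\{y_0\}}\mathrm{low}(y)\Big),\tag{3}$$
with $F(u)=\infty$ if $Y(u)$ is empty.

> **Algorithm 2:** Probe$([s,e),\tau)$
>
> Traverse the spine tree in address order, visiting only the spine nodes whose blocks meet $[s,e)$ and the slots that lie in $[s,e)$. All counters $t(\cdot)$ start at zero. At a vertex $u$:
>
> 1. If $F(u)\ge\tau$, *prune* $u$: skip steps 2–4 and all its descendants. If $u$ is a slot, also form the $m$ cheapest solutions that combine its path with one listed solution of each $y\in Y(u)$, and offer them to $\mathcal L$.
> 2. If the address of $u$ is in $[s,e)$, record a *tick* at $u$. Increment $t(u')$ for every spine node $u'$ on the path from $v$ to $u$, inclusive. Whenever $t(u')$ becomes a power of two, call $\mathrm{Bound}(y,2t(u'))$ for each side node $y$ of $u'$. Keep these reports until the traversal leaves $u'$ or stops.
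> 3. If this was tick number $2U$, let $c$ be the address of tick number $U+1$. *Mark* the addresses $s$ and $c$, and fail with cut $c$.
> 4. Expand $u$ if it is a spine node, and continue.
>
> If the traversal finishes, pass.

Powers of two include 1. To *mark* an address, we increment a counter $p(u)$ at every spine node $u$ whose block contains it. Whenever $p(u)$ becomes a power of two, we call $\mathrm{Bound}(y,4Up(u))$ for each side node $y$ of $u$. The counters $p$ and these reports are kept across probes, until $\mathrm{Bound}(v,B)$ returns. Only non-zero counters are stored.

> **Algorithm 3:** m-AOBS
>
> **function** $\mathrm{Bound}(v,B)$
>
> 1. If $B<abn$, return the report of Proposition 2.
> 2. Start with no marks and an empty list $\mathcal L$, which retains the $m$ cheapest distinct solutions offered to it.
> 3. Run Schedule with Probe to obtain $\lambda$, and return $(\lambda,\mathcal L)$.
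>
> **main**
>
> 4. For $B=1,2,4,\dots$, compute $(\lambda,\mathcal L)=\mathrm{Bound}(r,B)$. Stop and return $\mathcal L$ once it holds $m$ solutions of cost below $\lambda$.

### 5.2 Properties of m-AOBS

**THEOREM 2.** *There is an absolute constant $\gamma$ such that, for every AND/OR search tree with a consistent heuristic and every $m$, the deterministic algorithm m-AOBS has the following properties:*

1. *Soundness and completeness: it terminates with the $m$ best solutions.*
2. *Efficiency: it makes at most $4\gamma^{\sigma}\ell\cdot\mathrm{OPT}=n^{O(1)}\cdot\mathrm{OPT}$ expansions.*
3. *Complexity: it uses space $m\cdot\mathrm{poly}$ and time $m\cdot\mathrm{OPT}\cdot\mathrm{poly}$.*

When $\sigma$ is bounded, the overhead is $O(\ell)$, which matches Theorem 1. On OR trees it is constant.

The theorem follows from Propositions 3–5, which we prove together by induction on $\sigma(v)$. By (1), all recursive calls are to nodes of smaller rank, and there are none when $\sigma(v)=1$.

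Proposition 2 covers the case $B<abn$, so assume $B\ge abn$. Then
$$U\ge n,\qquad UQ\le25000B.\tag{4}$$
By the induction hypothesis and the two doubling rules, whenever $F$ is evaluated, each side node of a spine node $u$ on the current path has a report of strength
$$\max\{t(u),\,2Up(u)\}.\tag{5}$$

#### 5.2.1 Soundness

**PROPOSITION 3.** *$\mathrm{Bound}(v,B)$ returns a report for $v$.*

*Proof.* Let $T$ be one of the $m$ best solutions of $v$, with $g(T)<\lambda$. Its choices along the spine lead to a path of $K$ slots. By (4), all probes together make at most $2UQ<K$ ticks. So some slot $z$ on this path is never ticked.

The final region containing $z$ has a bound of at least $\lambda>0$. Hence some probe on an interval containing $z$ passed with a threshold $\tau>g(T)$. That probe did not tick $z$, so it pruned $z$ or an ancestor of $z$. Every spine node $u$ above $z$ has $F(u)\le g(T)$ by (2). The pruned vertex was therefore a slot $z'$ on the same path, with $F(z')>g(T)$.

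Consider the reports in use at that moment. For $y\in Y(z')$, let $T_y$ be the part of $T$ rooted at $y$. If $g(T_y)\ge\lambda(y)$ for some $y$, then (3) gives $F(z')\le g(T)$, which is false. Moreover, $T_y$ is among the $m$ best solutions of $y$, since otherwise replacing it would give $m$ solutions cheaper than $T$.

Thus every $T_y$ is listed, and $T$ is one of the combinations considered at $z'$. Being among the $m$ best solutions of $v$, it is offered to $\mathcal L$ and never removed. □

#### 5.2.2 Strength of the Reports

**PROPOSITION 4.** *The report returned by $\mathrm{Bound}(v,B)$ has strength $B$.*

*Proof.* Fix $S$ with $|S|\le B$, and let $\tau^*=I_S(v)$. By Lemma 3, it suffices to show that there are at most $4B/U\le ab$ low splits.

Define the *demand* of a spine node $u$ by
$$d(u)=\sum_{y\text{ side node of }u}|S_y|.$$
Give the address of $u$ the mass $d(u)$, plus one if $u\in S$. All other addresses have mass zero. The subtrees of side nodes are disjoint from one another and from the spine nodes, so the total mass is at most $B$.

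*Assigning ticks to masses.* Consider a tick at a vertex $z$, in a probe with threshold at most $\tau^*$. Then $F(z)<I_S(v)$. If $z\in S$, assign the tick to $z$.

Otherwise, some $y\in Y(z)$ has $\lambda(y)<I_S(y)$. If none did, part 2 of Lemma 1 would give $I_S(v)\le F(z)$. Here we take $y_0=z$ when $z$ is a spine node, and the minimizer in (3) when $z$ is a slot.

Assign the tick to the spine node $u$ of which $y$ is a side node. The report of $y$ does not have strength $|S_y|$. By (5), just before the tick,
$$t(u)<d(u)\qquad\text{and}\qquad 2Up(u)<d(u).\tag{6}$$
The tick increments $t(u)$. So in one probe, $u$ receives at most $d(u)$ ticks by this second rule, and at most its mass in total. Under either rule, the tick lies in the block of the node that receives it.

*Balanced splits.* By Lemma 4, at most $2B/U$ splits are $U/2$-balanced.

*Unbalanced splits.* Take any other low split, of $[s,e)$ with cut $c$. The probe that supplied the cut made exactly $U$ ticks in each of $[s,c)$ and $[c,e)$. Choose a side whose mass is less than $U/2$. More than $U/2$ of its ticks are assigned to nodes whose addresses precede that side. Call these ticks *external*.

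Let $u$ receive an external tick. The tick was assigned by the second rule, so (6) holds. The block of $u$ contains the first address of the side, which is $s$ or $c$. The probe marks this address, so it increases $p(u)$.

By (6), $u$ can therefore receive external ticks in at most $\lceil d(u)/(2U)\rceil$ probes. It receives at most $\min\{d(u),U\}$ in each, and
$$\lceil d(u)/(2U)\rceil\cdot\min\{d(u),U\}\le d(u).$$
Indeed, the first factor is at most 1 if $d(u)\le2U$, and at most $d(u)/U$ otherwise.

There are thus at most $B$ external ticks. Different splits use different probes, so there are at most $2B/U$ unbalanced low splits. Adding the two counts completes the proof. □

#### 5.2.3 Expansions, Time and Space

**PROPOSITION 5.** *With $\gamma=10^6$, a call $\mathrm{Bound}(v,B)$ makes at most $\gamma^{\sigma(v)}\ell(v)B$ expansions, including those of its recursive calls. The same quantity bounds the sum of the budgets of all these calls, including $B$ itself.*

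*Proof.* A probe expands at most $2U$ ticked nodes. It also expands at most $n$ nodes whose blocks begin before its interval, and at most $2n$ nodes while marking. By (4), all probes together make at most $5UQ$ expansions of their own. Also $B\le5UQ$.

The budgets given to a side node of $u$ in step 2 of one probe form a geometric series with sum at most $4t(u)$. Those given by marks sum to at most $8Up(u)$. We may therefore charge a budget of 4 to each tick, and $8U$ to each mark, for every side node along its path.

There are at most $2UQ$ ticks and $2Q$ marks. By (1), (4) and the induction hypothesis, each of the two quantities is at most
$$5UQ+24UQ\,\gamma^{\sigma(v)-1}\ell(v)\le29\cdot25000\,\gamma^{\sigma(v)-1}\ell(v)B\le\gamma^{\sigma(v)}\ell(v)B.\qquad\square$$

*Proof of Theorem 2.* If the algorithm stops, then $m$ solutions cost less than $\lambda$. So do the $m$ best, and by Proposition 3 they form $\mathcal L$. Once $B\ge\mathrm{OPT}$, Proposition 4 gives $\lambda>C_m^*$, so the algorithm does stop. The budgets used at the root sum to less than $4\,\mathrm{OPT}$, and Proposition 5 gives the bound on expansions. It is polynomial in $n$ times OPT because $\gamma^\sigma\le\gamma n^{\log_2\gamma}$.

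Budgets grow by at most a constant factor per level of recursion, and $\mathrm{OPT}<k^n$. Hence $a=O(n\log k)$ in every call. At most $\sigma$ calls are active at once. Each either runs Proposition 2 with a polynomial budget, or stores $O(ab)$ regions, $O(ab)$ marked paths and one current path. A path has at most $n$ side nodes, each with polynomially many reports. The space is therefore $m\cdot\mathrm{poly}$.

The $m$ cheapest combinations of sorted lists can be formed one list at a time, with $O(m\log(m+1))$ operations per list (Flerova et al., 2016, Algorithm 9). Apart from recursion, a call with budget $B$ thus takes time $mB\cdot\mathrm{poly}$. The time bound follows from Proposition 5. □

### 5.3 The Impact of the Number of Solutions

The overhead in expansions does not depend on $m$, but the running time has the same list-merging factor as that of m-AOBB. We can remove this factor at the price of a factor $n$ in expansions. We use the partitioning scheme of Lawler (1972), with reports shared among its subproblems.

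**THEOREM 3 (additive dependence on $m$).** *The $m$ best solutions can be generated in order, deterministically, in time $(\mathrm{OPT}+m)\cdot\mathrm{poly}$ and space $m\cdot\mathrm{poly}$, with at most $(4n\gamma^\sigma\ell+1)\cdot\mathrm{OPT}$ expansions.*

*Proof.* We run Bound with lists of length one. The algorithm keeps a collection of partial solution trees at $r$, called *cells*, whose completions partition the solutions not yet output. Initially the only cell is the root.

A shared table holds a report and a credit $q(y)$ for every node $y$ that has been a tip of a cell. These start as the trivial report and zero. Whenever $q(y)$ becomes a power of two, we call $\mathrm{Bound}(y,2q(y))$ and keep the report with the larger $\lambda$. The stored report thus has strength $q(y)$. Call $y$ *solved* if $V(y)<\lambda(y)$. This can be read from its report, which then contains its optimal solution.

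The *key* of a cell $P$ is $g(P)+\sum_y\mathrm{low}(y)$, summed over its tips. It is a lower bound on the cost of every completion. Until $m$ solutions have been output, take a cell $P$ of least key and do one of the following.

- If some tip is unsolved, add one credit to every tip of $P$.
- Otherwise output the optimal completion $T$ of $P$. List in preorder the nodes of $T$ that are not inner nodes of $P$. Replace $P$ by one cell for each listed node and each value other than the one $T$ takes there. That cell extends $P$ by the choices of $T$ at the earlier nodes and by the new value.

The second step creates at most $nk$ cells, which partition the other completions of $P$. The cost of $T$ equals the least key, so solutions are output in the right order.

Let $S$ be a smallest certificate. In a credit step, the key of $P$ is at most $C_m^*$, since one of the $m$ best solutions is still in some cell. Suppose that every tip has $q(y)\ge|S_y|$. An unsolved tip $y_0$ has $\mathrm{low}(y_0)=\lambda(y_0)$. Part 2 of Lemma 1 then bounds $I_S(r)$ by the key, contradicting $I_S(r)>C_m^*$.

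Every credit step therefore credits a node with $q(y)<|S_y|$. The number of such steps is at most $\sum_y|S_y|\le n\cdot\mathrm{OPT}$. Each accounts for a budget of at most 4 per tip, and hence for at most $4\gamma^\sigma\ell$ expansions. Creating cells expands only nodes of the output solutions. These nodes belong to $S$, and we store their expansions for reuse.

At most $1+mnk$ cells are ever created, which gives the space bound. Keep the cells in a heap under their last computed keys. Keys only increase, so it suffices to recompute the key of the top cell and reinsert the cell if the key has changed. The key of one cell changes at most $n(1+\log_2(n\cdot\mathrm{OPT}))\le\mathrm{poly}$ times. All calls to Bound together take time $\mathrm{OPT}\cdot\mathrm{poly}$, which gives the time bound. □

## 6. Related Work

**Limited memory on OR trees.** IDA\* (Korf, 1985) can make quadratically many expansions compared with A\*. Helmert et al. (2019) reduce the overhead to $O(\log C^*)$ for integer costs. We borrow their combination of work-limited depth-first searches and doubling budgets.

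Karp, Saks, and Wigderson (1986) studied branch and bound in small space as the problem of selecting the $N$-th smallest key of a heap-ordered tree. Borst, Dadush, Huiberts, and Kashaev (2023) solve it in $O(N\log^3N)$ expected steps and $O(\log N)$ space. These algorithms use less memory than ours, but they do not handle sums of independent subproblems.

**AND/OR search.** The depth-first and best-first algorithms for graphical models are due to Marinescu and Dechter (2009a, 2009b). Otten and Dechter (2011) rotate among subproblems to improve anytime behavior. Kishimoto and Marinescu (2014) pass thresholds down a recursion. Allouche, de Givry, Katsirelos, Schiex, and Zytnicki (2015) combine limited depth-first searches with a best-first frontier over a tree decomposition. To our knowledge, none of these works bounds its expansions in terms of a smallest certificate.

**Techniques.** Comparison with the cheapest proof follows Charikar et al. (2002), who studied Boolean AND/OR trees among other functions. Proposition 2 is a witness-set argument in the style of Bruce, Hoffmann, Krizanc, and Raman (2005). Theorem 1 adapts the standard hard instance for depth-two formulas.

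Gao, Guibas, Kirkpatrick, Laaser, and Saxe (1993) showed that the extrema of $N$ numbers of $b$ bits can be found with $\Theta(N+b)$ unary questions. Lemma 2 is an analogue for approximate quantiles. Working with batches of nearly best elements is familiar from heap selection (Frederickson, 1993). The separate accounting of full and partly filled rounds in Lemma 3 comes from parallel branch and bound (Karp & Zhang, 1993).

## 7. Conclusion

On AND/OR trees, one deterministic algorithm with polynomial memory per requested solution comes within a polynomial factor of every exact search algorithm, on every instance. Its overhead is of optimal order for pseudo trees of bounded Strahler number. A variant has running time additive in the search effort and the number of solutions, up to polynomial factors.

The results are theoretical. The constant $\gamma$ given by the proof is large, so the general overhead is a polynomial of high degree, and we make no claim about practical speed. The comparison is with algorithms that search the same tree. Merging identical subproblems in an AND/OR graph can still save an exponential factor. It remains open whether the factor $2^{O(\sigma)}$ between Theorems 1 and 2 is necessary in polynomial space.

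## Appendix A. Proof of Theorem 1

We give untagged weights and set $h=0$ everywhere. The pseudo tree consists of a root variable $X$ and $\ell$ chains of $D$ binary variables below it. Put $R=2^{D-1}$, with $D\ge2$ large enough that $\ell D\le R$.

The choice $X=0$ has weight 1. Below it, every value 0 has weight 0 and every value 1 has weight 2.

The choice $X=1$ has weight 0. Below it, each chain gives a binary tree with $R$ *last nodes*, and all weights above the last nodes are 0. A last node is either *open*, with both weights 0, or *closed*, with both weights 2. These weights define a graphical model with one function for each variable and its ancestors.

In the distribution $\mathcal D_0$, each chain has one open node, chosen uniformly and independently. The distribution $\mathcal D_i$ is the same, except that chain $i$ has no open node.

Under $\mathcal D_i$ with $i\ge1$, the all-zero assignment costs 1 and every other assignment costs at least 2. Its nodes, together with the tree of chain $i$ below $X=1$, form a certificate for $m=1$. Hence $\mathrm{OPT}\le2R+\ell D\le3R$.

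Every certificate $S$ contains all $R$ last nodes of chain $i$. Otherwise, follow chain $i$ to a missing last node and complete every other chain through its open node. This partial solution tree has untagged evaluation 0, and part 1 of Lemma 1 shows that $S$ is not a certificate.

Let $A_i$ be the following event. Within its first $\ell R/8$ expansions, the algorithm expands $R/2$ distinct last nodes of chain $i$, and the first $R/2$ of them are closed. Couple $\mathcal D_0$ with $\mathcal D_i$ by opening a uniformly random last node of chain $i$. The two runs agree until that node is expanded, so
$$\Pr\nolimits_{\mathcal D_0}(A_i)=\tfrac12\Pr\nolimits_{\mathcal D_i}(A_i).$$
At most $\ell/4$ of the events $A_i$ occur in any run. Thus $\sum_i\Pr_{\mathcal D_i}(A_i)\le\ell/2$, and some $i$ has $\Pr_{\mathcal D_i}(A_i)\le1/2$.

Under this $\mathcal D_i$, Proposition 1 forces more than $\ell R/8$ expansions whenever $A_i$ fails. On some instance the expected number is therefore at least $\ell R/16\ge\ell\cdot\mathrm{OPT}/48$. □

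For the remark after Theorem 1, take two chains with no open nodes. In one of them, give both values of the first variable the weight 2 below $X=1$. Expanding that one node refutes $X=1$, so $\mathrm{OPT}=O(D)$. Refuting it through the other chain takes $2^D-1$ expansions. The chains look the same beforehand, so a deterministic algorithm that finishes one before touching the other makes exponentially many expansions on one of the two mirror-image instances.

## References

Allouche, D., de Givry, S., Katsirelos, G., Schiex, T., & Zytnicki, M. (2015). Anytime hybrid best-first search with tree decomposition for weighted CSP. In *CP*.

Borst, S., Dadush, D., Huiberts, S., & Kashaev, D. (2023). A nearly optimal randomized algorithm for explorable heap selection. In *IPCO*. arXiv:2210.05982.

Bruce, R., Hoffmann, M., Krizanc, D., & Raman, R. (2005). Efficient update strategies for geometric computing with uncertainty. *Theory of Computing Systems*, 38(4), 411–423.

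Charikar, M., Fagin, R., Guruswami, V., Kleinberg, J., Raghavan, P., & Sahai, A. (2002). Query strategies for priced information. *Journal of Computer and System Sciences*, 64(4), 785–819.

Dechter, R., & Mateescu, R. (2007). AND/OR search spaces for graphical models. *Artificial Intelligence*, 171(2–3), 73–106.

Dechter, R., & Pearl, J. (1985). Generalized best-first search strategies and the optimality of A\*. *Journal of the ACM*, 32(3), 505–536.

Flerova, N., Marinescu, R., & Dechter, R. (2016). Searching for the M best solutions in graphical models. *Journal of Artificial Intelligence Research*, 55, 889–952.

Frederickson, G. N. (1993). An optimal algorithm for selection in a min-heap. *Information and Computation*, 104(2), 197–214.

Gao, F., Guibas, L. J., Kirkpatrick, D. G., Laaser, W. T., & Saxe, J. (1993). Finding extrema with unary predicates. *Algorithmica*, 9(6), 591–600.

Helmert, M., Lattimore, T., Lelis, L. H. S., Orseau, L., & Sturtevant, N. R. (2019). Iterative budgeted exponential search. In *IJCAI*. arXiv:1907.13062.

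Karp, R. M., Saks, M., & Wigderson, A. (1986). On a search problem related to branch-and-bound procedures. In *FOCS*.

Karp, R. M., & Zhang, Y. (1993). Randomized parallel algorithms for backtrack search and branch-and-bound computation. *Journal of the ACM*, 40(3), 765–789.

Kishimoto, A., & Marinescu, R. (2014). Recursive best-first AND/OR search for optimization in graphical models. In *UAI*.

Korf, R. E. (1985). Depth-first iterative-deepening: An optimal admissible tree search. *Artificial Intelligence*, 27(1), 97–109.

Lawler, E. (1972). A procedure for computing the k best solutions to discrete optimization problems and its application to the shortest path problem. *Management Science*, 18(7), 401–405.

Marinescu, R., & Dechter, R. (2009a). AND/OR branch-and-bound search for combinatorial optimization in graphical models. *Artificial Intelligence*, 173(16–17), 1457–1491.

Marinescu, R., & Dechter, R. (2009b). Memory intensive AND/OR search for combinatorial optimization in graphical models. *Artificial Intelligence*, 173(16–17), 1492–1524.

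Otten, L., & Dechter, R. (2011). Anytime AND/OR depth-first search for combinatorial optimization. In *SoCS*.
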